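# Size selection and runaway hubs in a plastic network of integrate-and-fire neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the long-time behavior of the plastic network of Chen and Jasnow, with no mean-field or slow-plasticity approximation. It consists of $N$ fully connected, excitatory, noise-driven integrate-and-fire neurons without a refractory period. The synapses show short-term depression and spike-timing-dependent plasticity, with additive potentiation and multiplicative depression. We prove that a sequence of Lyapunov exponents defines a critical size $n_c$, possibly infinite, that does not depend on $N$. For $N\le n_c$ there is a unique stationary state. For $N>n_c$, outside the borderline case in which the exponent at $n_c$ vanishes, there is none. Instead, from every initial state, exactly $n_c$ neurons almost surely settle into the stationary state of an isolated network of that size. All the others become hubs with exponentially growing input. For the original parameter values, $n_c=1$ once the plasticity parameter exceeds a threshold of about $0.336$, although mean-field theory predicts stability. For slow plasticity, fast membranes, slow synapses, and reset to rest, we compute $n_c$ explicitly and find that every positive integer occurs.

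## I. Introduction

A synapse that helps to fire its target is strengthened, and a stronger synapse helps more. This feedback is built into spike-timing-dependent plasticity (STDP) [1], and any model of a plastic network has to say what keeps it in check. Many models impose a hard or soft maximum on the weights [2,3]. Van Rossum, Bi, and Turrigiano [4] proposed instead that potentiation is independent of the current weight while depression is proportional to it. For a single neuron with Poisson inputs, this yields a stable, unimodal distribution of weights without any cutoff.

Whether the same rule stabilizes a recurrent network is a harder question, because the weights then shape all the spike trains that modify them. Chen and Jasnow [5] posed it for noise-driven integrate-and-fire neurons coupled by the depressing synapses of Tsodyks, Uziel, and Markram [6]. Their mean-field theory predicts a narrow distribution of weights around a plasticity parameter $w^\star$, and finds it stable even for large $w^\star$. Their later simulations [7] agreed at low and high activity but showed hubs in between. In two larger networks, at isolated values of $w^\star$, some runs had diverging weights and were set aside as pathological. These studies leave open when the model has a stationary state at all, and what it does when it has none.

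Mathematical results on this question have required substantial simplifications. Borovkov, Decrouez, and Gilson [8] treat stationary distributions when the weights take finitely many values. Helson [9] gives sufficient conditions for recurrence and transience of unbounded weights, for binary neurons with bounded rates and infinitely slow plasticity. Robert and Vignoud [10] classify the behavior of a single synapse, also for slow plasticity. Mean-field descriptions have been developed for stochastic STDP [11] and for short-term depression [12]. We know of no earlier criterion for stationarity of a recurrent network of hard-threshold neurons with unbounded weights and a finite plasticity rate.

Here we obtain such a criterion for the model of Ref. [5]. To a stationary network of $n$ neurons we attach an exponent $\gamma_n$, the growth rate of an additional, very strongly driven neuron. The critical size $n_c$ is the first $n$ with $\gamma_n\ge0$. Networks up to that size are ergodic. If $\gamma_{n_c}>0$, every larger network sheds neurons as runaway hubs until exactly $n_c$ remain. The network thus selects the largest size that can be stationary, whatever its own size and initial state. We do not treat larger networks when $\gamma_{n_c}=0$.

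The use of growth rates against stationary subsystems, and of limits of time averages, comes from the theory of stochastic persistence in ecology [13–15]. The emergence of a maximal stable subnetwork recalls overloaded queueing networks [16]. Our proof of uniqueness follows the accessibility and rank method of Refs. [17,18]. Two features of the present model need separate arguments: the hard threshold makes the dynamics discontinuous in the initial state, and large weights can collapse at unbounded rates.

Section II defines the model, and Sec. III introduces the exponents and states the main theorem. The proof occupies Secs. IV–VI. We evaluate the critical size in Sec. VII and conclude in Sec. VIII.

## II. Model

### A. Neurons and noise

Between spikes, the membrane potential of neuron $i\in\{1,\dots,N\}$ obeys

$$\tau_m\dot V_i=V_0-V_i+G_i(\mathcal R-V_i),\qquad G_i=\sum_{j\ne i}w_{j,i}Y_j,\tag{1}$$

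where $w_{j,i}\ge0$ is the weight of the synapse from $j$ to $i$. The neuron fires when $V_i$ reaches $V_{\rm th}$, and also at the points of a Poisson process $P_i$ of rate $\lambda>0$. Either kind of spike resets $V_i$ to $V_{\rm r}$. The $P_i$ are independent, and we assume $V_{\rm r}\le V_0<V_{\rm th}<\mathcal R$.

We write $S_i(s,t]$ for the number of spikes of $i$ in $(s,t]$, and set $P=\sum_iP_i$. A noise spike almost surely coincides with no other spike, and we discard the exceptional realizations. Simultaneous threshold spikes are processed in the order of their labels.

### B. Transmission and plasticity

The ready, active, and inactive transmitter fractions satisfy $X_i+Y_i+Z_i=1$ and

$$dX_i=\frac{Z_i}{\tau_R}dt-uX_i\,dS_i,\qquad dY_i=-\frac{Y_i}{\tau_D}dt+uX_i\,dS_i.\tag{2}$$

As in Ref. [5], the active fractions also serve as the STDP traces:

$$dw_{j,i}=rw^\star Y_j\,dS_i-rw_{j,i}Y_i\,dS_j.\tag{3}$$

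Factors multiplying a spike are evaluated just before it. The time constants and $w^\star$ are positive, $0<u<1$, and $0<r<1$.

Define

$$Y_s=\frac{\tau_D}{\tau_D+\tau_R}.\tag{4}$$

A *state* $x$ lists all potentials, fractions, and weights, subject to $V_{\rm r}\le V_i<V_{\rm th}$ and $X_i+Y_i\ge Y_s$. The last condition holds for resting synapses and is preserved by the dynamics, as Eq. (9) below shows.

Angular brackets denote expectations. Unless stated otherwise, $c$ is a constant that depends only on the parameters and $N$ and may change from line to line.

## III. Critical network size

### A. Response of a strongly driven neuron

Set

$$\kappa=\left[\tau_m\ln\frac{\mathcal R-V_{\rm r}}{\mathcal R-V_{\rm th}}\right]^{-1},\qquad \Phi_i=\kappa\tau_m\ln\frac{\mathcal R-V_{\rm r}}{\mathcal R-V_i}.\tag{5}$$

The phase $\Phi_i$ runs from $0$ at reset to $1$ at threshold, with $\dot\Phi_i=\kappa G_i+\kappa(V_0-V_i)/(\mathcal R-V_i)$. A threshold spike lowers it by $1$ and a noise spike by at most $1$. Hence

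$$\Big|S_i(s,t]-\kappa\int_s^tG_i\,dt'\Big|\le1+c(t-s)+P_i(s,t].\tag{6}$$

We measure the input to neuron $i$ by $m_i=1+\sum_jw_{j,i}$, so that $G_i\le m_i$. Only a spike of $i$ raises $m_i$, and by at most $Nrw^\star$. Gronwall's inequality gives

$$m_i(t)+S_i(s,t]\le ce^{c(t-s)}\big(m_i(s)+P_i(s,t]\big).\tag{7}$$

In particular, spikes cannot accumulate in finite time. If $m_{(1)}\le\dots\le m_{(N)}$ are the inputs in increasing order, then for $s\le t$

$$\ln\frac{m_{(p)}(t)}{m_{(p)}(s)}\le c(1+t-s)+\ln\big(1+P(s,t]\big).\tag{8}$$

After a spike of $i$ we have $Y_i\ge uY_s$, and $Y_i$ never decays faster than $e^{-t/\tau_D}$. Equation (2) also gives

$$\begin{aligned}X_i(t)&\le(1-u)^{S_i(t-\delta,t]}+\delta/\tau_R,\\ \frac{d}{dt}(X_i+Y_i)&=-\Big(\frac1{\tau_D}+\frac1{\tau_R}\Big)(X_i+Y_i-Y_s)+\frac{X_i}{\tau_D}.\end{aligned}\tag{9}$$

Sustained rapid firing therefore drives $X_i$ to $0$ and $Y_i$ to the saturation value $Y_s$.

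Finally, Eq. (3) implies

$$w_{j,i}(t)\le(1-ry)^{S_j(s,t]}w_{j,i}(s)+rw^\star S_i(s,t]\quad\text{if }Y_i\ge y\text{ on }[s,t],\tag{10}$$

$$w_{j,i}(t)\ge(1-r)^{S_j(s,t]}\big(w_{j,i}(s)+rw^\star yS_i(s,t]\big)\quad\text{if }Y_j\ge y\text{ on }[s,t].\tag{11}$$

### B. Growth exponent of a hub

Suppose that an additional neuron, a *hub*, receives very large weights $v_1,\dots,v_n$ from a network of $n$ neurons. It fires at a rate close to $\kappa\sum_lY_lv_l$, its transmitter is saturated, and its outgoing weights are depressed almost instantly. This motivates the linear equation

$$dv_k=r\kappa w^\star Y_k\sum_{l=1}^nY_lv_l\,dt-rY_sv_k\,dS_k,\tag{12}$$

in which $Y_k$ and $S_k$ belong to the isolated network of size $n$. Let $\Pi(s,t)$ be its nonnegative propagator matrix. Let $\Pi^+(t)$ and $\Pi^-(t)$ be the largest and smallest column sums of $\Pi(0,t)$.

We show in Sec. IV that a network of size $n$ has at most one stationary distribution $\pi_n$, and that it is ergodic. When $\pi_n$ exists, we define, in the stationary network,

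$$\gamma_n=\lim_{t\to\infty}\frac{\ln\Pi^+(t)}t=\lim_{t\to\infty}\frac{\ln\Pi^-(t)}t\in[-\infty,\infty),\tag{13}$$

with $t$ running through the integers. The first limit exists almost surely and is constant by Kingman's subadditive ergodic theorem [19], since $\Pi^+$ is a submultiplicative norm and $\Pi^+(t)\le e^{ct}$. The second limit equals the first because all entries of $\Pi(0,1)$ are positive. We set $\gamma_0=-\infty$.

**Theorem 1.** *The distribution $\pi_1$ exists, and $\pi_n$ exists whenever $\gamma_1,\dots,\gamma_{n-1}$ are defined and negative. Thus*

$$n_c=\min\{n\ge1:\gamma_n\ge0\}\tag{14}$$

*is well defined, with $n_c=\infty$ if all the exponents are negative. The following hold for every initial state of a network of size $N$.*

*(a) If $N\le n_c$, time averages of bounded continuous functions of the state converge almost surely to their averages under $\pi_N$. Under $\pi_N$ the weights have a finite moment of some positive order.*

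*(b) If $N>n_c$ and $\gamma_{n_c}>0$, there is no stationary distribution. Almost surely there is a random set $C$ of exactly $n_c$ neurons such that, for all $k\in C$ and $i\notin C$,*

$$\lim_{t\to\infty}\frac{\ln w_{k,i}(t)}t=\lim_{t\to\infty}\frac{\ln S_i(0,t]}t=\gamma_{n_c},\qquad\int_0^\infty w_{i,k}(t)\,dt<\infty.\tag{15}$$

*Time averages of bounded continuous functions of the potentials, fractions, and mutual weights of $C$ converge to their averages under $\pi_{n_c}$.*

## IV. Uniqueness of the stationary state

Call a trajectory *regular* if every threshold contact has $\dot V>0$, no two spikes coincide, and no spike falls at an integer time. Call a state *good* if the trajectory starting from it is almost surely regular. A good state almost surely leads to good states at all integer times.

On a bounded time interval, a regular trajectory is stable under small changes of the initial state and the noise times. It is also stable under additional conductances that are small in $L^1$. Stability here means convergence of the spike times and of the states between them. It follows by induction on the spikes, because Eq. (1) is linear in $V_i$ and a transversal crossing persists under uniformly small changes of the potential.

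For a single neuron every state is good. Two copies driven by the same noise have equal potentials after the first spike. Their transmitter fractions approach each other, since spikes do not expand $\ell^1$ differences in $(X,Y,Z)$ and each spike-free unit of time contracts them by a fixed factor. For larger networks we use the following lemma.

**Lemma 1.** *Consider a network of size $n\ge2$.*

*(a) Lebesgue almost every state is good.*

*(b) There is an open ball $B$ with the following property. For every initial state and all sufficiently large $t$, the law of $x(t)$, restricted to the event that no threshold is reached in $[0,t]$, dominates a positive multiple of Lebesgue measure on $B$.*

*Proof.* (a) Adjoin time as a coordinate and start from an absolutely continuous law on the hypersurface $t=0$. The flow between spikes is transverse to this hypersurface. It is also transverse to each reset hypersurface $V_k=V_{\rm r}$ wherever $G_k>0$, hence almost everywhere. We show inductively that each spike is almost surely regular and leaves an absolutely continuous law on the reset hypersurfaces.

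An irregular threshold contact requires $V_k=V_{\rm th}$ together with one of the conditions $\dot V_k=0$, $V_l=V_{\rm th}$ for some $l\neq k$, or $t\in\mathbb Z$. These sets have codimension two. The flow lines through them therefore meet a transverse hypersurface in a null set.

If the next spike is a transversal crossing, the flow to the threshold is a local diffeomorphism between hypersurfaces. So is the jump, since $u<1$ and $r<1$. If the next spike is a noise spike, its waiting time has a density, so the point just before it has a density in the full space. The jump forgets one potential and is invertible in the other coordinates, so it is a submersion into a reset hypersurface. In both cases absolute continuity is preserved.

(b) Let $x_\circ$ be the state with $V_k=V_{\rm r}$, $X_k=0$, $Y_k=Y_s$, and with $w_{j,k}=w^\star$ and $w_{k,j}=(1-rY_s)w^\star$ for $j<k$. From any initial state, let the noise fire the neurons cyclically in the order $1,\dots,n$, with period $\delta\le1$. After the first cycle all $Y_k$ are bounded below, so Eq. (10) bounds the weights uniformly in time and in $\delta$. For small $\delta$ no threshold is reached.

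As $\delta\to0$ and the elapsed time tends to infinity, Eq. (9) gives $X_k\to0$ and $Y_k\to Y_s$. The weights at the ends of cycles follow a contracting affine recursion and converge to those of $x_\circ$. Hence any neighborhood of $x_\circ$ is reached at every sufficiently large time, with positive probability and without threshold contact.

It remains to produce a density starting from $x_\circ$. Ignore the threshold for the moment, and prescribe noise spikes in three blocks:

1. for each pair $j<k$, the doublets $j,k$ and $k,j$;
2. the sequence $1,1,2,2,\dots,n,n$;
3. the sequence $1,2,\dots,n$.

The final state and the total duration are real analytic functions of the positive gaps before, between, and after these spikes. We claim that this map has full rank somewhere.

Let the gaps before and after each doublet of the first block tend to infinity. The transmitters then return to rest, with convergence of the derivatives as well. In this limit the two doublets of a pair change only its two weights, according to

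$$(w_{j,k},w_{k,j})\mapsto\big((w_{j,k}+w^\star\epsilon)(1-\epsilon'),\ (1-\epsilon)w_{k,j}+w^\star\epsilon'\big).$$

Here $\epsilon=rue^{-s/\tau_D}$ and $\epsilon'=rue^{-s'/\tau_D}$, where $s,s'$ are the lags within the doublets. The Jacobian in $(\epsilon,\epsilon')$ is $w^{\star2}(1-\epsilon')-w_{k,j}(w_{j,k}+w^\star\epsilon)$, which is not identically zero.

In the second block, $(X_k,Z_k)$ is controlled by the lag between the two spikes of $k$ and the time remaining after the second. The corresponding Jacobian is a nonzero multiple of $Z_k[(1-u)X_k/\tau_D-\dot Z_k]$, evaluated just before the second spike. It is nonzero for a long lag.

Now let the $n$ gaps following the spikes of the third block tend to zero. The derivative of the final $V_k$ with respect to the $l$th of these gaps tends to $\dot V_k>0$ if $l\ge k$. Its derivatives with respect to all other gaps tend to zero. The second block acts invertibly on the weights, and the third acts invertibly on the fractions and weights. The very first gap affects only the duration in the limit. Up to these invertible maps, the limiting Jacobian is block triangular with nonsingular diagonal blocks. This proves the claim.

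By analyticity, the rank is also full at some gaps with arbitrarily small total duration $h$. For small $h$ no threshold is reached from states near $x_\circ$. At this fixed duration, the map from spike times to the final state is a submersion. The spike times have a positive density, so the inverse function theorem, with the initial state as a parameter, gives the required lower bound on a ball, uniformly near $x_\circ$. The Markov property completes the proof. ∎

Distinct ergodic invariant laws are mutually singular, so Lemma 1(b) shows that the chain $x(0),x(1),\dots$ has at most one invariant probability. Such a law is then ergodic. Evolving it for any time gives another invariant law, so it is also stationary in continuous time.

## V. Separation into core and hubs

### A. Local limits of long trajectories

Compactify the state space by allowing $w_{j,i}=\infty$ and $V_i=V_{\rm th}$. For integer $t$, let $\omega_t$ be the configuration of noise spikes in $(t,t+1]$, shifted to the unit interval, and let $|\omega_t|$ be their number.

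We use the Hájek–Rényi–Chow inequality [20]. For martingale differences with $\langle D_t^2\rangle\le\sigma^2$, it gives

$$\Pr\Big(\sup_{T\ge T_0}\Big|\frac1T\sum_{t<T}D_t\Big|\ge\epsilon\Big)\le\frac{2\sigma^2}{\epsilon^2T_0}.\tag{16}$$

Apply it to $D_t=|\omega_t|^2-\langle|\omega_t|^2\rangle$ and to

$$D_t=f\big(x(t-p),\omega_{t-p},\dots,\omega_{t-1},x(t)\big)\,\big[g(\omega_t)-\langle g\rangle\big],$$

with $D_t=0$ for $t<p$. Here $p\ge0$, and $f,g$ range over countable measure-determining families of bounded continuous functions.

Call a sequence of realized trajectory segments $[0,T_\ell]$, with integer $T_\ell\to\infty$, *typical* if each of these countably many averages tends to zero. Since Eq. (16) is uniform in the initial state, we have two sources of typical sequences.

**(T1)** Almost surely, the initial segments of a single trajectory form a typical sequence.

**(T2)** Given initial states, integers $T_\ell\to\infty$, and events $E_\ell$ with probabilities bounded away from zero, one can choose a realization in each $E_\ell$ so that segments of any lengths at least $T_\ell$ form a typical sequence.

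Given a typical sequence, move the time origin of the $\ell$th segment to a uniformly chosen integer in it. The laws of the shifted sequences $(x(t),\omega_t)$ are tight. We call any subsequential limit a *local limit*. It is a stationary sequence indexed by $\mathbb Z$. By typicality, its noise after time $t$ is Poisson and independent of everything up to time $t$.

By Skorokhod's representation theorem, we may take the convergence to be almost sure. A superscript $\ell$ marks the approximating trajectories, which are exact solutions of Eqs. (1)–(3).

### B. Structure of a local limit

For a set $C$ of neurons and $i\notin C$, write $a_i=\sum_{k\in C}w_{k,i}$.

**Lemma 2.** *In a local limit, the core $C=\{k:m_k(t)<\infty\}$ is almost surely independent of $t$. Conditionally on any nonempty value of $C$ that has positive probability, the variables of $C$ form an isolated stationary network with regular trajectories. In particular, $\pi_{|C|}$ exists. The core variables of the approximating trajectories converge to this network between spikes. For $i\notin C$ and integer $h\ge1$, almost surely*

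$$\limsup_\ell\frac{m_i^\ell(h)}{m_i^\ell(0)}\le\Pi^+(h),\qquad\liminf_\ell\frac{a_i^\ell(h)}{a_i^\ell(0)}\ge\Pi^-(h),\tag{17}$$

*where $\Pi$ is the propagator of the core. If $C$ is empty, the first inequality holds with $\Pi^+=0$.*

*Proof.* Constants in this proof may depend on the realization and on a bounded time interval, but not on $\ell$. By Eq. (7) the core can only grow with $t$, so by stationarity it is constant.

*Hubs decouple from the core.* Every neuron has a noise spike before any given time, so on bounded intervals all $Y_j^\ell$ eventually exceed some $y>0$. By Eq. (7), core neurons have bounded inputs and spike counts there. The same equation, read backward from a later integer time, shows that $m_i^\ell\to\infty$ locally uniformly for $i\notin C$.

Since $G_i^\ell\ge y(m_i^\ell-1)$, Eq. (6) gives $S_i^\ell(t-\delta,t]\to\infty$ locally uniformly in $t$, for every $\delta>0$. Equation (9), integrated from arbitrarily early times, then gives $Y_i^\ell\to Y_s$ locally uniformly.

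Let $k\in C$ and $i\notin C$. By Eq. (10), the bounded weight $w_{i,k}^\ell(t)$ tends to zero uniformly, except within time $\delta$ after a spike of $k$. As $\delta$ is arbitrary, $\int w_{i,k}^\ell dt\to0$ on bounded intervals. The core therefore obeys the equations of an isolated network, with additional conductances that vanish in $L^1$.

*The core is a stationary network.* Let $\xi(t)$ be its limiting state at integer times. If $\xi(0)$ is good, stability of regular trajectories shows that $\xi(t)$, $t\ge0$, follows the isolated dynamics and remains good. By stationarity, the event that $\xi(0)$ is not good and $\xi(t)$ is good then has probability zero.

Whatever $\xi(0)$ is, however, there is positive conditional probability that each core neuron receives exactly one noise spike in $(0,1]$, arbitrarily close to time $1$. By Eq. (7), all potentials in $\xi(1)$ are then strictly below threshold. For $|C|=1$ this state is good. For $|C|\geq2$, Lemma 1 gives positive probability of continuing to a good state at an integer time without threshold contact, and the approximating trajectories follow such a continuation. Hence $\xi(0)$ is almost surely good, and its law is $\pi_{|C|}$.

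*Hubs follow the linear equation.* Fix $i\notin C$. On $[0,h]$ we have $m_i^\ell\le cm_i^\ell(0)$. For another neuron $j\notin C$ and $\delta\le t\le h$, Eqs. (6) and (10) give

$$w_{j,i}^\ell(t)\le\big(c\delta+o(1)\big)m_i^\ell(0).$$

Thus $w_{j,i}^\ell(h)=o(m_i^\ell(0))$. Moreover, the part $H^\ell\ge0$ of $G_i^\ell$ that comes from outside $C$ has integral $o(m_i^\ell(0))$. This settles the case of an empty core.

Otherwise, write $dS_i^\ell=\kappa G_i^\ell dt+de^\ell$, where $e^\ell$ is bounded by Eq. (6). Let $\Pi^\ell$ be the propagator of Eq. (12) with the core variables of the $\ell$th trajectory, and with $Y_i^\ell$ in place of $Y_s$. Then $\Pi^\ell(0,h)\to\Pi(0,h)$. For the vectors $v^\ell=(w_{k,i}^\ell)_{k\in C}$ and $\mathbf Y^\ell=(Y_k^\ell)_{k\in C}$, variation of constants gives

$$v^\ell(h)=\Pi^\ell(0,h)v^\ell(0)+rw^\star\!\int_0^h\Pi^\ell(s,h)\mathbf Y^\ell(s)\big[\kappa H^\ell ds+de^\ell\big].\tag{18}$$

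The factor multiplying the bracket is bounded and has bounded variation, because the core fires a bounded number of times. Integration by parts shows that the $de^\ell$ term is $O(1)$. The $H^\ell$ term is nonnegative and $o(m_i^\ell(0))$. Finally, $a_i^\ell(0)\to\infty$ by Eq. (11) on $[-1,0]$. Summing the components of Eq. (18) gives both inequalities. ∎

### C. Upper bound on growth

**Lemma 3.** *Let $p\le N$ and $\bar\gamma\in\mathbb R$. Suppose that all local limits of a typical sequence almost surely have $|C|<p$ and $\gamma_{|C|}\le\bar\gamma$. Then along that sequence*

$$\limsup_\ell\frac1{T_\ell}\ln\frac{m_{(p)}(T_\ell)}{m_{(p)}(0)}\le\bar\gamma.$$

*Proof.* Pass to a subsequence that attains the upper limit and has a local limit. Put $f=\ln m_{(p)}$. For fixed $h$, telescoping and Eq. (8) give

$$\frac{f(T_\ell)-f(0)}{T_\ell}\le\frac1{T_\ell}\sum_{t=0}^{T_\ell-h}\frac{f(t+h)-f(t)}h+o(1).$$

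Since $|C|<p$, the $p$th smallest input at times $0$ and $h$ is, for large $\ell$, the $(p-|C|)$th smallest among the hubs. Lemma 2 therefore gives $\limsup_\ell[f^\ell(h)-f^\ell(0)]\le\ln\Pi^+(h)$.

The positive parts of these increments are uniformly integrable, by Eq. (8) and typicality. Fatou's lemma bounds the upper limit in question by $\langle h^{-1}\ln\Pi^+(h)\rangle$. Since $h^{-1}\ln\Pi^+(h)\le c$, a second application as $h\to\infty$ gives the result. ∎

## VI. Stability analysis

Let $y(t)=\min_jY_j(t)$. By waiting until every neuron has fired, we may assume $y(0)>0$.

### A. Persistence of the core

Fix $n\le N$, and for integer $t$ define

$$\zeta_t=1+\ln m_{(n)}(t)+\ln\frac1{y(t)}+P(t,t+1],\qquad M=\sup_{T\ge1}\frac1T\sum_{t<T}\zeta_t^2.$$

**Lemma 4.** *Suppose that $\gamma_1,\dots,\gamma_{n-1}$ are defined and negative. Then $\sup_t\langle m_{(n)}(t)^\theta\rangle<\infty$ for some $\theta>0$. Almost surely, $\zeta_t=O(\ln t)$ and $M<\infty$. The laws of $M$ are tight over initial states with bounded $m_{(n)}+1/y$.*

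*Proof.* Choose a real $\bar\gamma<0$ with $\gamma_k\le\bar\gamma$ for $0\le k<n$. Set $\Delta_T=\ln[m_{(n)}(T)/m_{(n)}(0)]$. We claim that $\Pr(\Delta_T>\bar\gamma T/2)\to0$ as $T\to\infty$, uniformly over initial states with $\ln m_{(n)}\ge T^2$.

Otherwise (T2) supplies a typical sequence with $\Delta_T>\bar\gamma T/2$. By Eq. (8), applied between $t$ and $T$, it has $\ln m_{(n)}(t)\ge T^2-cT$ throughout $[0,T]$. Its local limits then have $|C|<n$, which contradicts Lemma 3.

Equation (8) also bounds $e^{\Delta_T/T}$ in $L^2$. We can therefore fix a large integer $L$ such that $\langle e^{\Delta_L/L}\rangle$ is bounded by a constant smaller than $1$ whenever $\ln m_{(n)}(0)\ge L^2$. By Jensen's inequality, the same is true of $\langle e^{\theta\Delta_L}\rangle$ for each $0<\theta\le1/L$. For the remaining initial states, Eq. (8) bounds $\langle m_{(n)}(L)^\theta\rangle$.

Next, $y(L)\ge e^{-L/\tau_D}y(0)$ always. With a fixed positive probability all neurons receive a noise spike in $(0,L]$, and then $y(L)\ge uY_se^{-L/\tau_D}$. Thus, for every sufficiently small $\theta>0$, the function $W_\theta=m_{(n)}^\theta+y^{-\theta}$ satisfies

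$$\langle W_\theta(L)\rangle\le\rho_\theta W_\theta(0)+c,\qquad\rho_\theta<1.\tag{19}$$

Use this for both $\theta$ and $2\theta$. The sequence $W_\theta(pL)$ is then bounded in $L^2$, and

$$W_\theta((p+1)L)\le\rho_\theta W_\theta(pL)+c+D_p$$

with martingale differences $D_p$ bounded in $L^2$. Summing over $p$ and applying Eq. (16) bounds the supremum of the running averages of $W_\theta(pL)$, with the stated tightness.

For $pL\le t<(p+1)L$, Eq. (8) gives

$$\zeta_t\le c\big[1+\ln W_\theta(pL)+P(pL,(p+1)L]\big].$$

The claims about $M$ follow from the law of large numbers for the noise. The bound $\zeta_t=O(\ln t)$ follows from the Borel–Cantelli lemma, and the moment bound follows from Eqs. (8) and (19). ∎

*Proof of the existence statement and of Theorem 1(a).* Take $n=N$. Since $M<\infty$, every local limit of a single trajectory has all $N$ neurons in its core. By (T1) and Lemma 2, $\pi_N$ exists and every local limit is the stationary network. Convergence between spikes then gives convergence of the continuous-time averages. Applying this to truncations of $m_{(N)}^\theta$ gives the finite moment. Induction on $N$, starting from $N=1$, completes the argument. ∎

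### B. Limit on the collapse of hubs

For the rest of this section, let $n=n_c<N$ and $\gamma=\gamma_n>0$. Lemma 4 applies. We measure the progress of the runaway by

$$\Psi=\max_{|C|=n}\ \min_{i\notin C}\ \ln\Big(1+\sum_{k\in C}w_{k,i}\Big).$$

Core neurons can fire at rates of order $m_{(n)}$, and each of their spikes depresses the inputs of the hubs. Since Lemma 4 controls only a small moment of $m_{(n)}$, we need to show that the resulting loss in $\Psi$ is merely logarithmic.

**Lemma 5.** *There is a constant $c_0\geq1$ with the following property. If $\Psi(t)\ge c_0\zeta_t$ at an integer time, the maximizing set $C$ consists of the $n$ neurons with the smallest inputs, and*

$$a_i(s)\ge e^{-c\zeta_t}a_i(t)\qquad(i\notin C,\ t\le s\le t+1).$$

*Consequently, $\Psi(t+1)\ge\Psi(t)-c\zeta_t$ at every integer time.*

*Proof.* The last statement follows from the first and from $\Psi\ge0$. Take $t=0$ and write $\zeta=\zeta_0$. We choose $c_0$ after all the other constants.

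Every $i\notin C$ has $m_i(0)\ge e^{\Psi(0)}>m_{(n)}(0)$, which identifies $C$. On $[0,1]$ we have $y\ge e^{-c\zeta}$ and, for $k\in C$, $m_k\le e^{c_1\zeta}$. Put $\delta=e^{-c_1\zeta}$. By Eq. (6), a core neuron fires at most $c_2\zeta$ times in any subinterval of length $\delta$.

Equation (11) shows that $a_i$ falls by at most a factor $e^{-c\zeta}$ during such a subinterval. Equations (6) and (11) then give, for every $k\in C$,

$$S_i(s,s+\delta]\ge e^{-c\zeta}a_i(s)-c\zeta,\qquad w_{k,i}(s+\delta)\ge e^{-c\zeta}S_i(s,s+\delta].\tag{20}$$

Call an interval $(s,s']$ *quiet* if some core neuron fires at most $c\zeta$ times in it. Applying Eqs. (20) and (11) to that neuron shows that $a_i\ge e^{-c\zeta}a_i(s)$ throughout the interval, provided $\ln a_i(s)$ exceeds a sufficiently large multiple of $\zeta$. It therefore suffices to divide $(0,1]$ into at most two quiet intervals.

Let $s_1$ be the first time by which every core neuron has fired, with $s_1=1$ if this does not happen by time $1$. The interval $(0,s_1]$ is quiet. If $s_1<1$, then $Y_k\ge y_1=uY_se^{-1/\tau_D}$ on $[s_1,1]$ for all $k\in C$.

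Choose $J=\lceil c_3\zeta\rceil$ with $c_3>c_2$ so large that $(1-ry_1)^Je^{c_1\zeta}\le1$. If some core neuron fires fewer than $J$ times in $(s_1,1]$, we are done. Otherwise, let $k$ be a last core neuron to complete $J$ spikes after $s_1$, and let $s_2$ be the time at which it does so. Then $s_2>s_1+\delta$.

By Eq. (20) and the choice of $c_0$, every neuron outside $C$ also fires at least $J$ times in $(s_1,s_2]$. Each afferent synapse of $k$ is thus depressed at least $J$ times and potentiated exactly $J$ times. Equation (10) gives

$$m_k(s_2)\le1+N(1+rw^\star J)\le c\zeta.$$

By Eq. (7), $k$ fires at most $c\zeta$ more times up to time $1$. Hence $(s_1,1]$ is quiet. ∎

### C. Runaway of the remaining neurons

**Lemma 6.** *Consider a typical sequence with bounded $T_\ell^{-1}\sum_{t<T_\ell}\zeta_t^2$, all of whose local limits have $\Psi=\infty$ almost surely. Then these limits have $|C|=n$, and*

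$$\liminf_\ell\frac{\Psi(T_\ell)-\Psi(0)}{T_\ell}\ge\gamma.$$

*Proof.* The bound on $\zeta$ gives $|C|\ge n$, while $\Psi=\infty$ gives $|C|\le n$. Pass to a subsequence that attains the lower limit and has a local limit. For large $\ell$, the core is the maximizing set in $\Psi^\ell(0)$. By Lemma 2, the increment $I_h^\ell=[\Psi^\ell(h)-\Psi^\ell(0)]/h$ satisfies

$$\liminf_\ell I_h^\ell\ge h^{-1}\ln\Pi^-(h),$$

and the right side tends to $\gamma$ almost surely as $h\to\infty$.

By Lemma 5, the negative part of $I_h^\ell$ is bounded in $L^2$, for large $\ell$, by a constant $A$ independent of $h$. For $0<\epsilon<\gamma$, the Cauchy–Schwarz inequality gives

$$\langle I_h^\ell\rangle\ge(\gamma-\epsilon)\Pr(I_h^\ell\ge\gamma-\epsilon)-A\Pr(I_h^\ell<\gamma-\epsilon)^{1/2}.$$

Hence $\liminf_h\liminf_\ell\langle I_h^\ell\rangle\ge\gamma$. We now telescope as in Lemma 3. The end terms cost $o(T_\ell)$ by Lemma 5, since $\zeta_t=O(\sqrt{T_\ell})$ on the segment. ∎

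*Proof of Theorem 1(b).* We proceed in four steps.

*Large hubs rarely return.* Consider initial states with bounded $m_{(n)}+1/y$ and with $\Psi(0)\to\infty$. Let $\sigma$ be the first integer time at which $\Psi<\Psi(0)/2$. We claim that $\Pr(\sigma<\infty)\to0$.

Otherwise, by the tightness in Lemma 4, there is an $A$ for which the events $\{\sigma<\infty,\ M\le A\}$ have probabilities bounded away from zero along a subsequence. On these events Lemma 5 gives $\Psi(0)/2\le c\sqrt A\,\sigma$, so $\sigma\to\infty$ uniformly. By (T2) we can choose typical segments $[0,\sigma]$ from them. Lemma 6 then gives $\Psi(\sigma)>\Psi(0)$ eventually, a contradiction.

*The noise creates large hubs.* Suppose that $m_{(n)}+1/y\le K$, and let $C$ consist of $n$ neurons with the smallest inputs. For any $J$, there is a positive probability, independent of the state, that in the next unit of time the neurons of $C$ receive no noise spikes and every other neuron receives at least $J$.

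On this event, Eq. (7) bounds the inputs and spike counts of $C$ in terms of $K$ alone. The new state thus has $m_{(n)}+1/y\le K'$, with $K'$ independent of $J$. By Eq. (11), it also has $\Psi\ge\ln J-c(K)$.

Together with the first step, this shows that for every $A$ the event $\{\liminf_t\Psi(t)\ge A\}$ has probability bounded below on the states with $m_{(n)}+1/y\le K$. Since $M<\infty$, almost every trajectory visits such a set infinitely often, for some integer $K$. Lévy's zero–one law shows that the event has probability one. Therefore $\Psi(t)\to\infty$ almost surely along the integers.

*The core becomes fixed.* Apply Lemma 6, and then Lemma 3 with $p=N$, to the initial segments of a single trajectory. As $\Psi\le\ln m_{(N)}$, we obtain

$$\lim_t\frac{\Psi(t)}t=\lim_t\frac{\ln m_{(N)}(t)}t=\gamma.$$

Since $\zeta_t=O(\ln t)$, the hypothesis of Lemma 5 holds at all large integer times. By Eq. (7), the neurons in the maximizing set at time $t$ still have polynomially bounded inputs at time $t+1$. They must therefore form the maximizing set again, and this set is eventually a constant $C$. It is the core of every local limit, so Lemma 2 gives the convergence of its time averages to those of $\pi_n$.

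*The individual synapses obey Eq. (15).* For large real $t$, Lemma 5 and Eq. (8) give $a_i(t)=e^{\gamma t+o(t)}$. There is also an $\alpha<\infty$ such that, near time $t$, the inputs of the core, its spike counts per unit time, and $1/y$ are all at most $t^\alpha$. Equation (6) gives the growth rate of $S_i$.

In $(t-t^{-\alpha},t]$, a core neuron $k$ fires $O(\ln t)$ times while a hub $i$ fires $e^{\gamma t+o(t)}$ times. Equation (11) gives $w_{k,i}(t)\ge e^{\gamma t-o(t)}$, which matches the upper bound.

Finally, near time $t$ the hub fires at least $e^{\gamma t/4}$ times in every interval of length $e^{-\gamma t/2}$. By Eq. (10),

$$w_{i,k}\le t^\alpha\exp\big(-rt^{-\alpha}e^{\gamma t/4}\big)$$

except within $e^{-\gamma t/2}$ after a spike of $k$, where $w_{i,k}\le t^\alpha$ still holds. The integrals of $w_{i,k}$ over successive unit intervals are therefore summable.

Since weights diverge almost surely from every state, no stationary distribution exists. ∎

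## VII. Evaluation of the critical size

### A. Explicit values and bounds

**Theorem 2.** *(a) Let $\langle Y^2\rangle$ be the stationary second moment for a neuron fired by noise alone. Then*

$$\gamma_1=r\kappa\langle Y^2\rangle(w^\star-w_1),\qquad w_1=\frac{-\lambda\ln(1-rY_s)}{r\kappa\langle Y^2\rangle}.\tag{21}$$

*Thus, for $w^\star>w_1$, every network with $N\ge2$ almost surely separates into one core neuron and $N-1$ hubs.*

*(b) For all parameter values, $n_c\ge\lambda Y_s/(\kappa w^\star)$.*

*(c) Let $V_{\rm r}=V_0$. Fix the voltages, $u$, $\tau_R$, $\lambda$, and a number $b>0$ such that $1/b$ is not an integer. Set $w^\star=b\lambda/\kappa$. If $r$, $\tau_m$, and $1/\tau_D$ are sufficiently small, then $n_c=\lceil1/b\rceil$ and $\gamma_{n_c}>0$.*

*Proof.* (a) For $n=1$, Eq. (12) is scalar, and

$$\ln\Pi(0,t)=r\kappa w^\star\int_0^tY^2dt'+P(0,t]\ln(1-rY_s).$$

The ergodic theorem gives Eq. (21).

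(b) For a positive solution of Eq. (12), $\sum_kv_k$ grows between spikes at a relative rate of at most $rn\kappa w^\star$. Noise spikes reduce it at the mean relative rate $r\lambda Y_s$, and threshold spikes can only reduce it further. Its expectation is therefore at most a constant times $e^{r(n\kappa w^\star-\lambda Y_s)t}$. Markov's inequality gives

$$\gamma_n\le r(n\kappa w^\star-\lambda Y_s),\tag{22}$$

which implies the claim.

(c) Put $n=\lceil1/b\rceil$ and $q=(n-1)b$, so that $q<1<nb$. All limits below are taken as $r,\tau_m,1/\tau_D\to0$, and constants are uniform in these three parameters. Since $Y_s\to1$, Eq. (22) shows inductively that $\gamma_1,\dots,\gamma_{n-1}<0$. Hence $\pi_n$ exists, and it remains to prove $\gamma_n>0$.

Using $v_k/v_l+v_l/v_k\ge2$ in Eq. (12), we find

$$d\sum_k\ln v_k\ge r\kappa w^\star\Big(\sum_kY_k\Big)^2dt+\ln(1-rY_s)\sum_kdS_k.$$

Let $\bar Y$ and $\bar\lambda$ be the stationary active fraction and firing rate, averaged over the neurons. Then

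$$\gamma_n\ge r\lambda nb\,\bar Y^2+\bar\lambda\ln(1-rY_s).\tag{23}$$

It suffices to show that $\bar Y\to1$ and $\bar\lambda\to\lambda$. Between spikes $\dot X_i\le1/(\tau_D+\tau_R)$, so stationarity gives $u\lambda\langle X_i\rangle\le1/(\tau_D+\tau_R)$. Since $Y_i\ge Y_s-X_i$, we have $\bar Y\to1$.

To control the firing rate, fix $i$ and set

$$\mu=\frac\kappa\lambda\sum_jw_{j,i}+rq\Phi_i,\qquad F=\mu^2\Big(1+\frac{2r}uX_i\Big).$$

A spike of $i$ raises the first term of $\mu$ by at most $rq$. At a threshold spike this is offset by the fall of $\Phi_i$, so threshold spikes never increase $F$. Between spikes $\dot\mu\le rq\lambda\mu$, because $V_i\ge V_0$.

The flow, the noise of neuron $i$, and the noise of the other neurons therefore contribute to the drift of $F$ at most

$$2r\lambda\big(q+o(1)\big)\mu^2,\qquad-2r\lambda X_i\mu^2+cr(\mu+1),\qquad-2r\lambda Y_i\mu(\mu-rq)+r^2\lambda\mu^2,$$

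respectively. Since $X_i+Y_i\ge Y_s\to1$, their sum is eventually at most $r\lambda[c-(1-q)\mu^2]$. Integrating from a fixed initial state and using $F\ge0$ bounds the long-time average of $\langle\mu^2\rangle$ by $c/(1-q)$. By Theorem 1(a) and truncation, the same bound holds under $\pi_n$. In particular, $\langle G_i^2\rangle\le c/\kappa^2$.

Let $V'=(V_0+V_{\rm th})/2$ and $G'=(V'-V_0)/(\mathcal R-V')$. Above $V'$ the potential rises only when $G_i\ge G'$, and then $\dot\Phi_i\le\kappa G_i^2/G'$. Each threshold spike requires a climb from $V'$ to $V_{\rm th}$, which raises $\Phi_i$ by a fixed amount. The rate of threshold spikes is thus at most $c\kappa\langle G_i^2\rangle=O(\tau_m)$.

Hence $\bar\lambda\to\lambda$, and Eq. (23) gives $\liminf\gamma_n/r\ge\lambda(nb-1)>0$. ∎

### B. Comparison with mean-field theory

The moment in Eq. (21) follows from averaging Eq. (2) over Poisson spikes. The first moments are $\langle X\rangle=[1+u\lambda(\tau_D+\tau_R)]^{-1}$ and $\langle Y\rangle=u\lambda\tau_D\langle X\rangle$. The second moments solve

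$$\begin{aligned}
\big[2+\lambda\tau_Ru(2-u)\big]\langle X^2\rangle&=2\langle X\rangle-2\langle XY\rangle,\\
\big(1+\tau_R/\tau_D+\lambda\tau_Ru\big)\langle XY\rangle&=\langle Y\rangle-\langle Y^2\rangle+\lambda\tau_Ru(1-u)\langle X^2\rangle,\\
2\langle Y^2\rangle&=\lambda\tau_Du\big(2\langle XY\rangle+u\langle X^2\rangle\big).
\end{aligned}$$

Reference [5] uses $(V_{\rm r},V_0,V_{\rm th},\mathcal R)=(-80,-55,-54,0)$ mV, $\tau_m=\tau_D=20$ ms, $\tau_R=200$ ms, $u=0.5$, $\lambda=1$ Hz, and $r=0.01$. These values give $\kappa\approx127.2\ {\rm s}^{-1}$, $Y_s=1/11$, and $\langle Y^2\rangle\approx2.129\times10^{-3}$, so that

$$w_1\approx0.336.$$

Above this value no network with two or more neurons has a stationary state. Slower plasticity does not remove the instability, since $w_1$ has a finite limit as $r\to0$.

The mean-field stability test of Ref. [5] follows one synapse while the other inputs of its target are held fixed. Equation (12) describes a different disturbance, in which all the inputs of a neuron are large and grow together. The noise eventually produces such a disturbance, however rare it may be. For $w^\star>w_1$, a narrow distribution of weights can therefore only be transient, although our proof gives no useful estimate of its lifetime.

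## VIII. Summary and conclusion

In the fully connected network of Eqs. (1)–(3), additive potentiation and multiplicative depression sustain a unique stationary state up to a critical size $n_c$. When $n_c$ is finite and $\gamma_{n_c}>0$, every larger network separates into a core of exactly $n_c$ neurons and a set of hubs. All weights from the core to the hubs grow at the same exponential rate, and the feedback from the hubs dies out. We have shown that $n_c=1$ above an explicit value of $w^\star$, that $n_c$ grows at least like $1/w^\star$ for small $w^\star$, and that every positive integer occurs for suitable parameters.

Chen and Jasnow [5] asked whether plasticity could tune a network toward a critical state. In the regime of Theorem 1(b), their model tunes itself in one precise sense: the core ends at the largest size that admits a stationary state. We make no claim about avalanche statistics in that core.

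Several questions remain. The case $N>n_c$ with $\gamma_{n_c}=0$ is open. For the parameters of Ref. [5] and $w^\star<w_1$, we have not determined whether $n_c$ is finite. In particular, we have not decided whether the runaways reported in Ref. [7], at $w^\star\approx0.0268$ and $0.0194$, are permanent or are very long excursions. Outside the borderline case, Theorem 1 reduces that question to the signs of the exponents of smaller networks. Finally, a refractory period would invalidate Eq. (6) at high rates, and it would be interesting to know whether size selection survives with large but finite hubs.
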